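# Sharp rank thresholds for the quasi-exact subdifferential sum rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correa, Hantoute and López proved the rule $\partial(g+f\circ A)(x)=\operatorname{cl}(\partial g(x)+A^*\partial f(Ax))$ for all operators $A$ of finite rank and all suitably qualified convex $f$, provided that the epigraph of the convex function $g$ generates a closed cone at $x$. We show that, without this proviso, the rule can hold at every point up to any prescribed rank $n$ and fail at rank $n+1$. For functions subdifferentiable on their whole domain, this happens in $\mathbb R^{n+2}$ and in no lower dimension. For indicator functions of closed convex sets, the threshold depends on the space. In $\mathcal C([0,\omega_1];\mathbb R^d)$, validity at all points for rank $d+2$ implies validity for all ranks, and $d+2$ cannot be lowered. In Banach spaces containing $\ell_1(\omega_1)$, such as $L^\infty[0,1]$, no rank suffices. In particular, for every $n\geq1$ these spaces contain $n$-polyhedric sets that are not $(n+1)$-polyhedric.

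*MSC:* 46N10, 49J52, 46B26, 90C25

*Keywords:* Convex functions, subdifferential calculus rules, polyhedric sets, Corson's property (C)

## 1. Introduction

The Moreau–Rockafellar rule $\partial(f+g)=\partial f+\partial g$ needs a qualification condition. The formula of Hiriart-Urruty and Phelps [10] needs none for lower semicontinuous (lsc) proper convex functions, but it uses approximate subdifferentials. Correa, Hantoute and López [5] found conditions under which the exact subdifferentials can be kept at the price of a weak* closure.

One of their *quasi-exact* rules concerns lsc proper convex functions $g$ on $X$ and $f$ on $\mathbb R^n$, and a continuous linear mapping $A:X\to\mathbb R^n$. It reads
$$\partial(g+f\circ A)(x)=\operatorname{cl}\big(\partial g(x)+A^*\partial f(Ax)\big).\tag{1}$$
By [5, Corollary 23], it holds at a point $x\in\operatorname{dom}g$ with $Ax\in\operatorname{dom}f$ when
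$$\mathbb R_+\big(\operatorname{epi}f-(Ax,f(Ax))\big)\text{ is closed}\quad\text{or}\quad A(\operatorname{dom}g)\cap\operatorname{ri}(\operatorname{dom}f)\neq\emptyset,\tag{2}$$
and, in addition,
$$\mathbb R_+\big(\operatorname{epi}g-(x,g(x))\big)\text{ is closed}.\tag{3}$$

Condition (3) is restrictive. For example, it fails for the indicator function of the positive cone of $L^2[0,1]$ at the constant function $1$. In return, it covers all values of $n$ at once. We ask whether it can be replaced by a test on mappings of one fixed rank.

Let us call $g$ *$n$-qualified at $x$* if (1) holds for all $A:X\to\mathbb R^n$ and all $f$ as above that satisfy (2). We call $g$ *$n$-qualified* if this is so at every point of $\operatorname{dom}g$. The question is whether, for some $n$, an $n$-qualified function must be qualified for every rank.

For general functions the answer is negative. Theorem 12 gives, for each $n$, a function on $\mathbb R^{n+2}$ that is $n$-qualified but not $(n+1)$-qualified. It is subdifferentiable on its whole domain and satisfies (3) there except at one point. For such functions the dimension $n+2$ is optimal.

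Our main result concerns the indicator function of a closed convex set $C$ in a Banach space. By Proposition 1, this function is $n$-qualified exactly when
$$\operatorname{cl}\big(\mathbb R_+(C-x)\big)\cap L=\operatorname{cl}\big(\mathbb R_+(C-x)\cap L\big)\tag{4}$$
for all $x\in C$ and all closed subspaces $L$ of codimension at most $n$. This is Wachsmuth's *$n$-polyhedricity* [18, Definition 4.3]. For $n=1$ it is the polyhedricity of Mignot [11] and Haraux [9].

Define the *critical rank* $\rho(X)$ as the least $n\ge1$ such that every $n$-polyhedric closed convex subset of $X$ is $k$-polyhedric for all $k$. Put $\rho(X)=\infty$ if there is no such $n$. Theorem 9 states that
$$\rho\big(\mathcal C([0,\omega_1];\mathbb R^d)\big)=d+2\qquad\text{for every }d\geq1,\tag{5}$$
where $\omega_1$ is the first uncountable ordinal. It follows that every level of the hierarchy is strict in each Banach space containing $\ell_1(\omega_1)$ (Corollary 10). This includes $L^\infty[0,1]$ and the space of measures on $[0,1]$. For separable $Y$, we obtain that $\rho(Y^*)=\infty$ if and only if $Y$ contains $\ell_1$ (Corollary 11).

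The closest earlier work is Wachsmuth's. He showed that sets defined by pointwise bounds in many function spaces are $n$-polyhedric for all $n$, and he found a polyhedric subset of $\mathbb R^3$ that is not $2$-polyhedric [18, Examples 4.21 and 4.24]. In [19], where $n$-polyhedricity yields second-order optimality conditions, he describes that set as the only known one of its kind. We know of no earlier set that is $2$-polyhedric at all its points and fails at a higher level. Other work on the sum rule treats integral functions [6], polyhedral summands under quasi-relative interior conditions [8], and facial reduction in finite dimensions [16].

Three classical ideas enter the proofs. Our flags are the sequences of functionals used in the facial reduction of Borwein and Wolkowicz [3]. The averaging in Proposition 7 is the usual way of producing quasi-relative interior points [2]. The upper bound in (5) detects $d$ through an enlargement of the space of the kind Semadeni [17] used to distinguish $\mathcal C[0,\omega_1]$ from its square.

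Section 2 reduces (1) to a statement about subspaces. Section 3 contains the constructions and the matching upper bound. Section 4 interprets the results as thresholds for multiplier rules.

## 2. Notation and preliminary results

Throughout, $X$ is a real Banach space, closures in $X^*$ are weak* closures, and $\theta$ is the zero vector. Operators are linear and continuous, and convex cones contain $\theta$. A *polyhedral cone* is the solution set of finitely many homogeneous continuous linear inequalities. We write $\mathcal L_n(X)$ for the family of closed subspaces of codimension at most $n$.

The lsc proper convex functions on $X$ form the class $\Gamma_0(X)$. The symbols $I_C$, $\sigma_C$ and $N_C$ denote the indicator function, the support function and the normal cone, and $\bar p$ is the lsc envelope of $p$. We use the standard relation [20, Section 2.4]
$$\sigma_{\partial g(x)}=\overline{g'(x;\cdot)}\qquad\text{whenever }\partial g(x)\neq\emptyset.\tag{6}$$

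For a convex set $C$ and $x\in C$, put $R_C(x):=\mathbb R_+(C-x)$ and $T_C(x):=\operatorname{cl}R_C(x)$. The set $C$ is *$n$-polyhedric at $x$* if (4) holds for all $L\in\mathcal L_n(X)$. This is the same as saying that $R_C(x)$ is $n$-polyhedric at $\theta$. It is *totally polyhedric at $x$* if it is $n$-polyhedric there for every $n$. When no point is named, all points of $C$ are meant.

The *lexicographic cone* $\Lambda_m\subset\mathbb R^m$ consists of $\theta$ and the vectors whose first nonzero coordinate is positive. It is convex, $\Lambda_m\cup(-\Lambda_m)=\mathbb R^m$, and $\Lambda_m\cap(-\Lambda_m)=\{\theta\}$. For $u\in\mathbb R^m$, $1\le j\le m$ and integers $k\geq1$, set
$$\lambda_{k,j}(u):=k^ju_1+k^{j-1}u_2+\dots+ku_j .$$
Then
$$\lim_{k\to\infty}\lambda_{k,j}(u)=\begin{cases}+\infty,&\text{if }(u_1,\dots,u_j)\in\Lambda_j\setminus\{\theta\},\\-\infty,&\text{if }(u_1,\dots,u_j)\notin\Lambda_j.\end{cases}\tag{7}$$

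A *flag of length $m$* of a convex cone $W\subset X$ is an operator $\mu=(\mu_1,\dots,\mu_m):X\to\mathbb R^m$ with $\mu(W)\subset\Lambda_m$. We allow length $0$, with kernel $X$. A flag vanishes on $W\cap(-W)$. It can be prolonged by any functional that is nonnegative on $W\cap\ker\mu$, in particular by zero.

**Proposition 1.** *Let $g\in\Gamma_0(X)$, let $\partial g(x)\ne\emptyset$, and put $p:=g'(x;\cdot)$. The following are equivalent:*

*(i) $g$ is $n$-qualified at $x$;*

*(ii) $\partial(g+I_{x+L})(x)=\operatorname{cl}(\partial g(x)+L^\perp)$ for all $L\in\mathcal L_n(X)$;*

*(iii) $\overline{p+I_L}=\bar p+I_L$ for all $L\in\mathcal L_n(X)$.*

*In particular, for a closed convex set $C$ and $x\in C$, the function $I_C$ is $n$-qualified at $x$ if and only if $C$ is $n$-polyhedric at $x$.*

**Proof.** To get (ii) from (i), write $L=\ker A$ and take $f=I_{\{Ax\}}$. By (6), the two sides of (iii) are the support functions of the nonempty closed convex sets in (ii). So (ii) and (iii) are equivalent.

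Assume (iii), and let $A$ and $f$ satisfy (2). The inclusion "$\supset$" in (1) always holds. Take $x^*\in\partial(g+f\circ A)(x)$ and put $q:=f'(Ax;\cdot)$. We first show that
$$\langle x^*,h\rangle-\bar p(h)\le q(Ah)\qquad\text{for all }h\in\operatorname{dom}\bar p.\tag{8}$$

Apply (iii) to $L:=A^{-1}(\mathbb RAh)$. This gives $h_k\in L$ with $h_k\to h$ and $p(h_k)\to\bar p(h)$. We can write $Ah_k=c_kAh$ with $c_k\to1$, taking $c_k=1$ if $Ah=\theta$. Let $t>0$ be such that $r:=t^{-1}(f(Ax+tAh)-f(Ax))$ is finite. For large $k$ and small $s>0$, the convexity of $f$ gives
$$\langle x^*,h_k\rangle\le s^{-1}\big(g(x+sh_k)-g(x)\big)+c_kr.$$
Letting $s\downarrow0$ and then $k\to\infty$, we obtain $\langle x^*,h\rangle\le\bar p(h)+r$. The infimum over $t$ yields (8).

Under the first alternative in (2), $\partial f(Ax)\neq\emptyset$ and $q=\sigma_{\partial f(Ax)}$ [5, Proposition 7]. Under the second, choose $x_0\in\operatorname{dom}g$ with $Ax_0\in\operatorname{ri}(\operatorname{dom}f)$, and put $h_0:=x_0-x$. Then $h_0\in\operatorname{dom}\bar p$ and $Ah_0\in\operatorname{ri}(\operatorname{dom}q)$, and (8) gives $q(Ah_0)>-\infty$. By [14, Theorems 7.2, 7.5, 23.2 and 23.3], $q$ is proper, $\partial f(Ax)\neq\emptyset$, and
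$$\sigma_{\partial f(Ax)}(Ah)=\lim_{t\uparrow1}q\big(A(th+(1-t)h_0)\big).$$
In this case we apply (8) to $th+(1-t)h_0$, use the convexity of $\bar p$, and let $t\uparrow1$. Under either alternative we arrive at
$$\langle x^*,h\rangle\le\sigma_{\partial g(x)}(h)+\sigma_{\partial f(Ax)}(Ah)\qquad\text{for all }h\in X.$$
Hence $x^*$ belongs to the right-hand side of (1).

Finally, for $g=I_C$ we have $p=I_{R_C(x)}$, and (iii) becomes (4). $\square$

The next lemma collects elementary facts about cones. Parts (ii) and (iii) are close to Lemmas 4.4 and 4.1 of [18], respectively.

**Lemma 2.** *Let $R\subset X$ be a convex cone with closure $T$.*

*(i) $R$ is $n$-polyhedric at $\theta$ if and only if $A(T)=A(R)$ for every operator $A:X\to\mathbb R^{n+1}$.*

*(ii) If $R$ is totally polyhedric at $\theta$, then so is $(R\times\mathbb R^k)\cap P$ for every polyhedral cone $P\subset X\times\mathbb R^k$.*

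*(iii) If $T\cap\ker\mu=\operatorname{cl}(R\cap\ker\mu)$ for every flag $\mu$ of $R$, then $R$ is totally polyhedric at $\theta$.*

*(iv) If $\dim X<\infty$, then $R$ contains the sum of every convergent series of its elements.*

**Proof.** (i) Suppose that $R$ is $n$-polyhedric at $\theta$, and let $h\in T$ with $Ah\neq\theta$. Then $L:=A^{-1}(\mathbb RAh)\in\mathcal L_n(X)$. A point $h'\in R\cap L$ close enough to $h$ satisfies $Ah'=cAh$ with $c>0$, so $Ah\in A(R)$.

Conversely, let $L=\ker B$ with $B:X\to\mathbb R^n$. Suppose that some $x^*$ strictly separates a point $h\in T\cap L$ from $\operatorname{cl}(R\cap L)$. Then $A:=(B,x^*)$ satisfies $Ah\notin A(R)$.

(ii) By (i), $R\times\mathbb R^k$ and its closure have the same image under every operator of finite rank. Append to a given operator the functionals defining $P$, and use (i) again.

(iii) Let $L$ be closed and of finite codimension. Among the flags of $R$ whose kernel $M$ contains $L$, choose one with $\dim(M/L)$ minimal. Let $\pi:M\to M/L$ be the quotient map. Then $\pi(R\cap M)=M/L$. Otherwise some nonzero functional on $M/L$ would be nonnegative on this convex cone. Composing it with $\pi$ and extending it to $X$, we could prolong the flag and decrease $\dim(M/L)$.

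Fix finitely many points of $R\cap M$ whose images are the vectors of a basis of $M/L$ and their opposites. Given $h\in T\cap L$, the hypothesis provides $h_k\in R\cap M$ with $h_k\to h$, so $\pi h_k\to\theta$. Adding to $h_k$ suitable nonnegative combinations of the fixed points, with coefficients tending to $0$, we get points of $R\cap L$ that converge to $h$.

(iv) Let $u=\sum_iu_i$ with $u_i\in R$, and let $D\subset R$ be the convex cone generated by the $u_i$. If $u\notin D$, proper separation gives a linear form $\phi$ with $\phi\geq0$ on $D$ and $\phi(u)\le0$ that does not vanish identically on $D\cup\{u\}$. This contradicts $\phi(u)=\sum_i\phi(u_i)$. $\square$

**Lemma 3.** *Let $Y$ be isomorphic to a closed subspace or to a quotient of $X$. If $Y$ contains a closed convex set that is $n$-polyhedric but not $(n+1)$-polyhedric, then so does $X$.*

**Proof.** For subspaces, use Lemma 2(i) and the Hahn–Banach theorem.

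Let $Q:X\to Y$ be a surjective operator and let $C\subset Y$ be the given set. For $x\in C':=Q^{-1}(C)$, the open mapping theorem gives
$$R:=R_{C'}(x)=Q^{-1}(R_C(Qx)),\qquad T:=T_{C'}(x)=Q^{-1}(T_C(Qx)).$$
Given $A:X\to\mathbb R^{n+1}$, let $\pi$ be the quotient map of $\mathbb R^{n+1}$ by $A(\ker Q)$. Then $\pi A$ factors continuously through $Q$, so $\pi A(T)=\pi A(R)$ by Lemma 2(i). Since $R+\ker Q=R$, we get $A(T)=A(R)$. Thus $C'$ is $n$-polyhedric.

For some $x\in C'$ and $B:Y\to\mathbb R^{n+2}$ we have $B(T_C(Qx))\ne B(R_C(Qx))$. The operator $BQ$ shows that $C'$ is not $(n+1)$-polyhedric. $\square$

## 3. The rank thresholds

We first show how a suitable cone produces a set for which the rule stops at a prescribed rank.

**Proposition 4.** *Let $K$ be a closed convex cone in a Banach space $Z$, let $m\geq1$, and let $\nu:Z\to\mathbb R^m$ be an operator. Assume that*

*(K1) $K$ is totally polyhedric;*

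*(K2) $\nu(K\setminus\{\theta\})\subset\Lambda_m\setminus\{\theta\}$;*

*(K3) $K\cap L\neq\{\theta\}$ for every $L\in\mathcal L_{m-1}(Z)$.*

*For $v=(z,s)\in Z\times\mathbb R$, write $\lambda_k(v):=\lambda_{k,m+1}(\nu z,s)$. Then the closed convex set*
$$C:=\Big\{(v,y)\in(K\times\mathbb R)\times\mathbb R\ \Big|\ -\lambda_k(v)\le y\le\tfrac1k+\lambda_k(v)\ \text{ for all }k\geq1\Big\}\tag{9}$$
*is totally polyhedric at each of its nonzero points. At $\theta$ it is $m$-polyhedric but not $(m+1)$-polyhedric.*

**Proof.** Put
$$H:=\big((K\setminus\{\theta\})\times\mathbb R\big)\cup\big(\{\theta\}\times\,]0,+\infty[\big).$$
By (7) and (K2), $\lambda_k(v)\to+\infty$ for $v\in H$, and $\lambda_k(\theta,s)\to-\infty$ for $s<0$. For $v=\theta$, the inequalities in (9) force $y=0$. Hence $C\setminus\{\theta\}\subset H\times\mathbb R$.

*(a) Nonzero points.* Let $(v,y)\in C$ with $v=(z,s)\in H$. Only finitely many inequalities in (9) are active there. Let $P$ be the polyhedral cone of directions that respect them. We claim that
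$$R_C(v,y)=(R_K(z)\times\mathbb R^2)\cap P.$$
The inclusion "$\subset$" is clear. If $(w,\eta)$ lies in the right-hand side, then $v+t_0w\in H$ for some $t_0>0$. The inequalities of large index hold both at $(v,y)$ and at $(v,y)+t_0(w,\eta)$, and hence on the segment between them. The finitely many others hold on an initial part of that segment. This proves the claim, and (K1) and Lemma 2(ii) apply.

*(b) The origin.* For $w\in H$ and $\eta\in\mathbb R$, we have $\eta>\lambda_k(w)$ for only finitely many $k$. So $t(w,\eta)$ satisfies all the upper inequalities in (9) when $t>0$ is small. Therefore
$$R:=R_C(\theta)=\{\theta\}\cup\{(w,\eta)\in H\times\mathbb R\mid\eta\geq-\lambda_k(w)\text{ for all }k\}.$$
Let $e:=(\theta,0,1)$. The set $R\cup\mathbb R_+e$ is closed, because it is the subset of $K\times\mathbb R^2$ defined by the lower inequalities in (9). Moreover, for every $w\in H$,
$$(tw,1)\in R\ \text{ for small }t>0,\qquad (tw,1)\to e\ \text{ as }t\downarrow0.\tag{10}$$
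Thus $T:=T_C(\theta)=R\cup\mathbb R_+e$.

Let $L\in\mathcal L_m(Z\times\mathbb R^2)$. If $e\notin L$, then $T\cap L=R\cap L$. If $e\in L$, then $L=L_0\times\mathbb R$ with $L_0\in\mathcal L_m(Z\times\mathbb R)$, and by (10) it suffices to show that $L_0$ meets $H$. This is clear if $(\theta,1)\in L_0$. Otherwise $L_0+\mathbb R(\theta,1)=L_1\times\mathbb R$ with $L_1\in\mathcal L_{m-1}(Z)$. By (K3) there is a nonzero $z\in K\cap L_1$, and then $(z,s)\in L_0\cap H$ for some $s$. So $C$ is $m$-polyhedric at $\theta$.

Finally, $L:=\ker\nu\times\{0\}\times\mathbb R$ has codimension at most $m+1$. By (K2), $R\cap L=\{\theta\}$, whereas $e\in T\cap L$. $\square$

For $m=1$ one can take $Z=\mathbb R$ and $K=\mathbb R_+$, which gives a set in $\mathbb R^3$ with the same properties as Wachsmuth's. For larger $m$ we work in
$$X_d:=\mathcal C([0,\omega_1];\mathbb R^d),\qquad d\geq1,$$
with the supremum of the Euclidean norm. For $\gamma<\omega_1$, the *jump* of $h\in X_d$ at $\gamma$ is $\Delta_\gamma h:=h(\gamma+1)-h(\gamma)$. The characteristic function $\chi_\gamma$ of $]\gamma,\omega_1]$ is continuous, and its only nonzero jump is at $\gamma$. We need three facts.

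(F1) A continuous function from $[0,\omega_1[$ to $\mathbb R^d$ is eventually constant.

(F2) For $h\in X_d$ and $\varepsilon>0$, only finitely many jumps of $h$ have norm at least $\varepsilon$.

(F3) $X_d^*=\ell_1([0,\omega_1];\mathbb R^d)$.

The first is classical, and the third is due to Rudin [15]. For the second, note that if $(\gamma_i)$ is a strictly increasing sequence, then $\gamma_i$ and $\gamma_i+1$ have the same limit, so $\Delta_{\gamma_i}h\to\theta$.

**Lemma 5.** *Let $E:=\{h\in X_d\mid h(0)=\theta\}$, $Z:=\mathbb R\times E$ and $\nu(t,h):=(t,h(\omega_1))$. There is a closed convex cone $K\subset Z$, with $(1,\theta)$ in its interior, that satisfies (K1)–(K3) for $m=d+1$.*

**Proof.** Consider the polyhedral cones
$$Q_k:=\{u\in\mathbb R^d\mid\lambda_{k,j}(u)\geq0,\ j=1,\dots,d\}.$$
If $u_j$ is the first nonzero coordinate of $u$, then $\lambda_{k,j}(u)=ku_j$. So $Q_k\subset\Lambda_d$, and (7) gives $\bigcup_kQ_k=\Lambda_d$.

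Choose $\kappa:[0,\omega_1[\,\to\{1,2,\dots\}$ taking each value uncountably often. Define functionals of norm at most $2$ on $E$ by
$$\varphi_{\gamma,j}(h):=\lambda_{\kappa(\gamma),j}(\Delta_\gamma h)\big/\|\lambda_{\kappa(\gamma),j}\|,$$
and put
$$K:=\{(t,h)\in Z\mid t\geq0,\ \ t+\varphi_{\gamma,j}(h)\geq0\ \text{ for all }\gamma<\omega_1,\ 1\le j\le d\}.\tag{11}$$
This is a closed convex cone, and $(1,\theta)$ is an interior point.

*Proof of (K2).* Let $(t,h)\in K\setminus\{\theta\}$. The case $t>0$ is clear. If $t=0$, then $\Delta_\gamma h\in Q_{\kappa(\gamma)}\subset\Lambda_d$ for every $\gamma$. Let $h_j$ be the first component of $h$ that is not identically zero. Its jumps are nonnegative, so it is nondecreasing, by continuity and transfinite induction. Since $h_j(0)=0$, we get $h_j(\omega_1)>0$.

*Proof of (K3).* Let $L=\ker B$ with $B:Z\to\mathbb R^d$. By (F3), functionals on $E$ are represented by countably supported families. Hence there are $\alpha<\omega_1$ and a $d\times d$ matrix $B_\infty$ such that
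$$B(0,\chi_\gamma u)=B_\infty u\qquad\text{for all }u\in\mathbb R^d\text{ and }\alpha\le\gamma<\omega_1.$$

If $B_\infty$ is singular, its kernel contains some $u\in\Lambda_d\setminus\{\theta\}$. Choose $\gamma\geq\alpha$ with $u\in Q_{\kappa(\gamma)}$. Then $(0,\chi_\gamma u)$ is a nonzero point of $K\cap L$.

If $B_\infty$ is invertible, solve $B_\infty u=-B(1,\theta)$. Take an integer $N>\|u\|$ and distinct ordinals $\gamma_1,\dots,\gamma_N\in[\alpha,\omega_1[$. The jumps of $h:=N^{-1}\sum_i\chi_{\gamma_i}u$ have norm at most $1$, so $(1,h)\in K\cap L$.

*Proof of (K1).* Fix $z=(t,h)\in K$ and put $R:=R_K(z)$. Let $(\tau,w)\in T_K(z)$, and let $A$ be an operator of finite rank on $Z$. By Lemma 2(i), we must show that $A(\tau,w)\in A(R)$.

The vector $(\tau,w)$ satisfies every inequality of (11) that is active at $z$. Also, a vector belongs to $R$ if it violates only finitely many inequalities of (11), all inactive at $z$.

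If $t>0$, then (F2) gives $t+\varphi_{\gamma,j}(h)\geq t/2$ for all but finitely many $(\gamma,j)$. Near $z$, the cone $K$ is then defined by finitely many inequalities, and $(\tau,w)\in R$. If $t=0$, then $\tau\geq0$. When $\tau>0$, (F2) shows that $(\tau,w)$ violates only finitely many inequalities, and again $(\tau,w)\in R$.

It remains to treat $t=\tau=0$. For $\alpha\le\beta<\omega_1$, define $w_{\alpha,\beta}\in E$ by
$$w_{\alpha,\beta}(\xi):=w(\min\{\xi,\beta\})-w(\min\{\xi,\alpha\}).$$
We prove by induction on $\beta$ that
$$A(0,w_{\alpha,\beta})\in A(R)\qquad\text{for all }\alpha\le\beta.\tag{12}$$
The case $\alpha=\beta$ is trivial, so let $\alpha<\beta$.

If $\beta=\gamma+1$, then $w_{\alpha,\beta}=w_{\alpha,\gamma}+\chi_\gamma\Delta_\gamma w$. The vector $(0,\chi_\gamma\Delta_\gamma w)$ violates at most $d$ inequalities. These are also violated by $(0,w)$, so they are inactive at $z$. The vector therefore belongs to $R$, and (12) follows.

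If $\beta$ is a limit ordinal, choose $\alpha=\beta_0<\beta_1<\cdots$ with supremum $\beta$. Continuity of $w$ at $\beta$ gives $\|w_{\beta_i,\beta}\|\to0$, so
$$w_{\alpha,\beta}=\sum_{i\ge0}w_{\beta_i,\beta_{i+1}}$$
in norm. Now (12) follows from the induction hypothesis and Lemma 2(iv), applied to the finite-dimensional cone $A(R)$.

By (F1), $w=w_{0,\beta}$ for some $\beta<\omega_1$. This completes the proof. $\square$

We turn to the upper bound. Following Corson [7] and Pol [13], a locally convex space has *property (C)* if a family of closed convex sets has a common point whenever each countable subfamily has one. Every Lindelöf locally convex space has this property. For an integer $d\geq0$, consider the following hypothesis.

$(\mathrm H_d)$ The space $X$, with its weak topology, is a linear and topological subspace, of codimension at most $d$, of a locally convex space $\widetilde X$ with property (C).

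The subspace $X$ need not be closed in $\widetilde X$.

**Lemma 6.** *Assume $(\mathrm H_d)$. For every flag $\mu$ of a closed convex cone $W\subset X$, there is a flag $\eta$ of $W$ of length $d+1$ such that $W\cap\ker\eta\subset\ker\mu$.*

**Proof.** For $1\le r\le d+1$, let $\mathcal F_r$ be the family of cones $W\cap\ker\eta$, where $\eta$ is a flag of $W$ of length $r$.

This family is stable under countable intersections. Indeed, take flags $\eta^1,\eta^2,\dots$ of length $r$, scaled to have norm at most $1$, and put $\eta:=\sum_i2^{-i}\eta^i$. Suppose that $w\in W$ and that the vectors $\eta^i(w)\in\Lambda_r$ are not all zero. At the first coordinate where one of them is nonzero, all of them are nonnegative. Hence $\eta(w)\in\Lambda_r\setminus\{\theta\}$. So $\eta$ is a flag, and $W\cap\ker\eta=\bigcap_i(W\cap\ker\eta^i)$.

Suppose that the conclusion fails. Then no member of any $\mathcal F_r$ lies in $\ker\mu$. For $F\in\mathcal F_r$, let $j(F)$ be the first index $j$ such that $\mu_j$ is not identically zero on $F$. Put
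$$j_r:=\max_{F\in\mathcal F_r}j(F),\qquad\mathcal F_r':=\{F\in\mathcal F_r\mid j(F)=j_r\}.$$
If $F\in\mathcal F'_r$, then $\mu_{j_r}\geq0$ on $F$. For $r\le d$ it follows that $F\cap\ker\mu_{j_r}\in\mathcal F_{r+1}$. Therefore
$$j_1<j_2<\dots<j_{d+1}.\tag{13}$$
By the maximality of $j_r$, the family $\mathcal F_r'$ is stable under countable intersections, and each member of $\mathcal F_r$ contains a member of $\mathcal F'_r$.

Extend each $\mu_j$ continuously to $\widetilde X$. The sets $\{w\in F\mid\mu_{j_r}(w)=1\}$, for $F\in\mathcal F'_r$, are convex, and any countably many of them have a common point. By property (C), their closures in $\widetilde X$ have a common point $e_r$. It satisfies
$$\mu_{j_r}(e_r)=1,\qquad\mu_j(e_r)=0\ \text{ for }j<j_r,\tag{14}$$
and it lies in the $\widetilde X$-closure of every member of $\mathcal F_r$.

Since $X$ has codimension at most $d$, some combination $z=\sum_{r=1}^{d+1}c_re_r$, with coefficients not all zero, belongs to $X$. Let $x^*\in X^*$ be nonnegative on $W$. Then $W\cap\ker x^*\in\mathcal F_r$ for every $r$. So a continuous extension of $x^*$ to $\widetilde X$ vanishes at every $e_r$, and $\langle x^*,z\rangle=0$.

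By the bipolar theorem, $z\in W\cap(-W)$, whence $\mu(z)=\theta$. But if $r$ is the first index with $c_r\neq0$, then (13) and (14) give $\mu_{j_r}(z)=c_r$. This is a contradiction. $\square$

**Proposition 7.** *If the Banach space $X$ satisfies $(\mathrm H_d)$, then $\rho(X)\le d+2$.*

**Proof.** Let $C\subset X$ be closed, convex and $(d+2)$-polyhedric at all its points. Fix $x\in C$, and write $R:=R_C(x)$ and $T:=T_C(x)$. We show, by induction on the length, that every flag $\mu$ of $R$ has these two properties:

(a) $T\cap\ker\mu=\operatorname{cl}(R\cap\ker\mu)$;

(b) $R\cap\ker\mu=R\cap\ker\eta$ for some flag $\eta$ of $R$ of length $d+1$.

Lemma 2(iii) then gives the result. For length $0$, (a) is trivial and (b) holds with $\eta=0$.

Let $\mu=(\mu',\mu_k)$, and let $\eta'$ be given by (b) for $\mu'$. Then $\zeta:=(\eta',\mu_k)$ is a flag of $R$ of length $d+2$, and $R\cap\ker\zeta=R\cap\ker\mu$. By (a) for $\mu'$, we have $T\cap\ker\mu'\subset\ker\eta'$. Hence
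$$T\cap\ker\mu\subset T\cap\ker\zeta=\operatorname{cl}(R\cap\ker\zeta)=\operatorname{cl}(R\cap\ker\mu),$$
which proves (a).

For (b), put
$$G:=C\cap(x+\ker\zeta),\qquad W:=\bigcup_{y\in G}T_C(y).$$
Given a sequence $(y_i)$ in $G$, choose $t_i>0$ with $\sum_it_i=1$ and $\sum_it_i\|y_i\|<\infty$. Then $y:=\sum_it_iy_i\in G$. Replacing $y_i$ in this series by an arbitrary point of $C$ shows that $y+t_i(C-y_i)\subset C$. Thus $T_C(y_i)\subset T_C(y)$ for all $i$. Every countable subset of $W$ therefore lies in a single cone $T_C(y)$ with $y\in G$, and so $W$ is a closed convex cone.

For $y\in G$ we have $\zeta(C-y)=\zeta(C-x)\subset\Lambda_{d+2}$. Since $C$ is $(d+1)$-polyhedric at $y$, Lemma 2(i) gives $\zeta(T_C(y))\subset\Lambda_{d+2}$. So $\zeta$ is a flag of $W$.

Lemma 6 provides a flag $\eta$ of $W$ of length $d+1$ with $W\cap\ker\eta\subset\ker\zeta$. As $R\subset W$, it is a flag of $R$, and $R\cap\ker\eta\subset R\cap\ker\zeta$. Conversely, each $y\in G$ satisfies $y-x\in T_C(x)$ and $x-y\in T_C(y)$. Hence
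$$R\cap\ker\zeta=\mathbb R_+(G-x)\subset W\cap(-W)\subset\ker\eta .$$
This proves (b). $\square$

The next lemma rests on the known Lindelöf property of the continuous functions on $[0,\omega_1[$ in the pointwise topology (see [1]). We include a proof of the form needed here.

**Lemma 8.** *The space $X_d$ satisfies $(\mathrm H_d)$.*

**Proof.** Let $\widetilde X$ be the space of all $h:[0,\omega_1]\to\mathbb R^d$ that are continuous on $[0,\omega_1[$. By (F1), these functions are bounded and $X_d$ has codimension $d$ in $\widetilde X$. Give $\widetilde X$ the weak topology defined by $\ell_1([0,\omega_1];\mathbb R^d)$. By (F3), it induces the weak topology on $X_d$.

On each ball $\{\|h\|_\infty\le N\}$ this topology agrees with the pointwise one, and these balls are pointwise closed. So it suffices to prove that $\widetilde X$ is Lindelöf in the pointwise topology.

Let $\mathcal U$ be a cover by open sets, each depending on finitely many coordinates. Call a *cell* any set
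$$V=\{h\in\widetilde X\mid h(\beta_i)\in B_i\ (1\le i\le N),\ \ h([\beta,\omega_1[)\subset B,\ \ h(\omega_1)\in B'\},$$
where $B_i,B,B'$ are open balls with rational centers and radii, and the *parameters* $\beta_i,\beta$ are countable ordinals. For each cell $V$ contained in some member of $\mathcal U$, choose such a member $U(V)$.

Only countably many cells have all their parameters below a given countable ordinal. A closing-off argument in $\omega$ steps therefore gives a countable limit ordinal $\alpha$ with the following property: if $V$ has parameters below $\alpha$ and $U(V)$ is defined, then $U(V)$ depends only on coordinates in $[0,\alpha[\,\cup\{\omega_1\}$.

These countably many sets $U(V)$ cover $\widetilde X$. Indeed, given $h\in\widetilde X$, let $h'$ agree with $h$ on $[0,\alpha]\cup\{\omega_1\}$ and equal $h(\alpha)$ elsewhere. Take $U\in\mathcal U$ containing $h'$. For every open ball $B$ containing $h(\alpha)$, continuity at $\alpha$ gives $\beta<\alpha$ with $h'([\beta,\omega_1[)\subset B$. Hence $h'\in V\subset U$ for some cell $V$ with parameters below $\alpha$. Then $h'\in U(V)$, and so $h\in U(V)$. $\square$

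The two bounds match, which gives the main result.

**Theorem 9.** *Let $d\geq1$ and $X_d=\mathcal C([0,\omega_1];\mathbb R^d)$.*

*(i) There is a closed convex set $C\subset X_d$, with nonempty interior, such that $I_C$ is $(d+1)$-qualified but not $(d+2)$-qualified. At all points of $C$ except one, $I_C$ is $n$-qualified for every $n$.*

*(ii) If $C\subset X_d$ is nonempty, closed and convex, and $I_C$ is $(d+2)$-qualified, then $I_C$ is $n$-qualified for every $n$.*

*Consequently, $\rho(X_d)=d+2$.*

**Proof.** By Proposition 1, both assertions are statements about polyhedricity. Assertion (ii) follows from Proposition 7 and Lemma 8.

For (i), apply Proposition 4 to the cone of Lemma 5. This gives a set $C\subset\mathbb R\times E\times\mathbb R^2$ with the required polyhedricity properties. On a neighborhood of $v_0:=((1,\theta),0)$ we have $\lambda_k\geq1/2$ for all $k$, so $(v_0,0)$ is an interior point of $C$.

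Adding or removing finitely many isolated points does not change $[0,\omega_1]$ up to homeomorphism. Hence $\mathbb R\times E\times\mathbb R^2$ is isomorphic to $X_d$. $\square$

**Corollary 10.** *Suppose that $X$ contains an isomorphic copy of $\ell_1(\omega_1)$. Then, for every $n\geq1$, it contains a closed convex set that is $n$-polyhedric but not $(n+1)$-polyhedric. This applies to $\mathcal C[0,1]^*$, $\ell_\infty$ and $L^\infty[0,1]$.*

**Proof.** For $n=1$, use Lemma 3 and the set in $\mathbb R^3$ mentioned after Proposition 4. For $n\geq2$, the space $X_{n-1}$ has density $\aleph_1$, so it is a quotient of $\ell_1(\omega_1)$. Apply Theorem 9(i), and then Lemma 3 twice.

The Dirac measures at $\aleph_1$ distinct points span a copy of $\ell_1(\omega_1)$ in $\mathcal C[0,1]^*$. As the dual of a separable space, $\mathcal C[0,1]^*$ embeds in $\ell_\infty$, which embeds in $L^\infty[0,1]$. $\square$

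**Corollary 11.** *Let $Y$ be a separable Banach space. Then $\rho(Y^*)=\infty$ if $Y$ contains an isomorphic copy of $\ell_1$, and $\rho(Y^*)\le2$ otherwise.*

**Proof.** In the first case $\ell_\infty$ is isomorphic to a quotient of $Y^*$, and Corollary 10 and Lemma 3 apply.

In the second case, by [12] and [4], every weak* closure point of a bounded subset of $Y^{**}$ is the weak* limit of a sequence from that subset. Pol [13] proved that a Banach space has property (C) if every weak* closure point of a bounded subset of its dual lies in the weak* closed convex hull of countably many of its elements. So $Y^*$ satisfies $(\mathrm H_0)$, and Proposition 7 applies. $\square$

For general convex functions, a sublinear function with domain $\Lambda_m$ can play the part of the cone $K$. Finite dimension is then enough.

**Theorem 12.** *Let $n\geq1$.*

*(i) There is $g\in\Gamma_0(\mathbb R^{n+2})$ that is $n$-qualified but not $(n+1)$-qualified. It is subdifferentiable at every point of $\operatorname{dom}g$ and satisfies (3) on $\operatorname{dom}g\setminus\{\theta\}$.*

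*(ii) Let $\dim X\le n+1$, $g\in\Gamma_0(X)$ and $\partial g(x)\neq\emptyset$. If $g$ is $n$-qualified at $x$, then it is $k$-qualified at $x$ for every $k$.*

**Proof.** (i) Put $m:=n+1$. For $u\in\mathbb R^m$, define
$$p_j(u):=\sup\big(\{0\}\cup\{-\lambda_{k,j}(u)\mid k\geq1\}\big),\qquad p:=p_1+\dots+p_m.$$
These functions are lsc, sublinear and nonnegative. By (7), $p_j(u)$ is finite exactly when $(u_1,\dots,u_j)\in\Lambda_j$, so $\operatorname{dom}p=\Lambda_m$. On $\mathbb R^m\times\mathbb R$, set
$$D:=\{(u,y)\mid y\le\tfrac1k+\lambda_{k,m}(u)\text{ for all }k\geq1\},\qquad g(u,y):=p(u)+I_D(u,y).$$

Let $x=(u,y)\in\operatorname{dom}g\setminus\{\theta\}$. We shall find a proper lsc sublinear function $\psi$ such that, for each direction $(w,\eta)$,
$$g(x+t(w,\eta))=g(x)+t\psi(w,\eta)\qquad\text{for all small }t>0.\tag{15}$$
It will follow that $g'(x;\cdot)=\psi$, that $\partial g(x)\neq\emptyset$, and that the cone in (3) is the closed set $\operatorname{epi}\psi$. By Proposition 1, $g$ will then be qualified at $x$ for all ranks.

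If $u=\theta$, then $y<0$. Here $\psi(w,\eta):=p(w)$ works, because $\inf_k\lambda_{k,m}(w)>-\infty$ for $w\in\Lambda_m$.

If $u\neq\theta$, let $u_i>0$ be its first nonzero coordinate. For $j<i$ we have $p_j(u+tw)=tp_j(w)$. For $j\geq i$, (7) shows that the supremum defining $p_j(u)$ is attained, and only by finitely many of the linear forms. Let $q_j$ be the maximum of those forms. Likewise, only finitely many inequalities of $D$ are active at $x$, and they define a polyhedral cone $P$ of directions. Put
$$\psi(w,\eta):=\sum_{j<i}p_j(w)+\sum_{j\geq i}q_j(w)+I_P(w,\eta).$$
If $\psi(w,\eta)=+\infty$, both sides of (15) are infinite. Otherwise $(w_1,\dots,w_{i-1})\in\Lambda_{i-1}$, a void condition when $i=1$. Choose $t_0>0$ with $u_i+t_0w_i>0$. For $j\geq i$, we have $\lambda_{k,j}\to+\infty$ at both ends of the segment $[u,u+t_0w]$, and hence uniformly on it. Only finitely many indices $k$ therefore matter for these $p_j$ and for $D$ when $0\le t\le t_0$, and (15) follows.

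Now consider the origin, where $\theta\in\partial g(\theta)$ since $g\geq0=g(\theta)$. Let $e:=(\theta,1)$. By (7), $g'(\theta;(w,\eta))=p(w)$, except at the positive multiples of $e$, where the derivative is $+\infty$. For every $w\in\Lambda_m\setminus\{\theta\}$,
$$g'(\theta;(tw,1))=tp(w)\to0\qquad\text{as }t\downarrow0.\tag{16}$$
So the lsc envelope of $g'(\theta;\cdot)$ is $(w,\eta)\mapsto p(w)$.

We check Proposition 1(iii) for $L\in\mathcal L_n(\mathbb R^{n+2})$. If $e\notin L$, the derivative and its envelope agree on $L$. If $e\in L$, then $L=L_0\times\mathbb R$ with $\dim L_0\geq1$. The subspace $L_0$ contains a nonzero $w\in\Lambda_m$, and (16) gives the required equality. Thus $g$ is $n$-qualified at $\theta$.

The line $L=\mathbb Re$ has codimension $n+1$. For this line, the two sides of Proposition 1(iii) are $I_{-\mathbb R_+e}$ and $I_{\mathbb Re}$. So $g$ is not $(n+1)$-qualified at $\theta$.

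(ii) Every line through $\theta$ belongs to $\mathcal L_n(X)$, and the proper sublinear function $g'(x;\cdot)$ is lsc on each such line. Proposition 1(iii) then shows that $g'(x;\cdot)$ equals its lsc envelope. Hence that condition holds for all subspaces. $\square$

## 4. Application to optimization

Let $C\subset X$ be nonempty, closed and convex, and consider the problem
$$(P)\qquad\text{Min }\ \varphi(x)\quad\text{s.t.}\quad Ax\in S,\quad x\in C.$$
Here $\varphi:X\to\mathbb R$ is convex and continuous, $A:X\to\mathbb R^n$ is an operator, and $S\subset\mathbb R^n$ is a polyhedral convex set. At a feasible point $\bar x$, the asymptotic multiplier condition
$$\theta\in\partial\varphi(\bar x)+\operatorname{cl}\big(N_C(\bar x)+A^*N_S(A\bar x)\big)\tag{17}$$
is always sufficient for optimality. We say that $C$ *admits the multiplier rule of rank $n$* if (17) holds at every minimizer of every such problem. No constraint qualification is imposed.

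**Theorem 13.** *(i) Let $d\geq1$. A nonempty closed convex subset of $X_d$ that admits the multiplier rule of rank $d+2$ admits it for every rank. This is false with $d+1$ in place of $d+2$.*

*(ii) Suppose that $X$ contains an isomorphic copy of $\ell_1(\omega_1)$, and let $n\geq1$. Then some closed convex set $C\subset X$ admits the multiplier rule of rank $n$, while (17) fails at a minimizer of a problem over $C$ with a linear objective and $n+1$ linear equations.*

**Proof.** If $C$ is $n$-polyhedric, then Proposition 1 gives (1) for $g=I_C$ and $f=I_S$, which satisfies the first alternative in (2). Since $\varphi$ is continuous, the Moreau–Rockafellar rule yields (17) at every minimizer.

If $C$ is not $n$-polyhedric, then Proposition 1(ii) fails for some $\bar x\in C$ and $L=\ker A$, with $A:X\to\mathbb R^n$. Choose
$$x^*\in N_{C\cap(\bar x+L)}(\bar x)\setminus\operatorname{cl}\big(N_C(\bar x)+L^\perp\big).$$
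Then $\bar x$ solves $(P)$ for $\varphi=-x^*$ and $S=\{A\bar x\}$, and (17) fails.

Both assertions now follow from Theorem 9 and Corollary 10. $\square$
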